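\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\scal}[2]{\left\langle{#1}\mid {#2}\right\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\sB}{\mathsf B}
\newcommand{\xs}{x^\star}
\newcommand{\xb}{\overline{x}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
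\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\title{Almost sure convergence and asymptotic optimality of an averaged stochastic reflected forward-backward splitting algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek a zero of the sum of a maximally monotone operator and a monotone Lipschitzian operator, the latter being known through unbiased estimations whose variance need not vanish. We show that the stochastic reflected forward-backward method becomes convergent once the previous iterate and the previous estimation are replaced by their running means. The resulting algorithm uses one sample and one resolvent per iteration, without batches or an anchor. Its iterates converge weakly almost surely on every solvable inclusion if and only if the Robbins--Monro conditions hold. Under an error bound, the squared error of the last iterate is of order $1/n$. When the problem and its solution map are smooth, the ergodic means satisfy a central limit theorem with the optimal covariance, without strong monotonicity. A short correction phase extends this result to degenerate problems and, in finite dimension, to almost every right-hand side. In contrast, we show that the double step-size extragradient method, which converges without constraints, fails on a bilinear game in a box.
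\end{abstract}

{\bf Keywords:} monotone inclusion, stochastic approximation, operator splitting, reflected method, almost sure convergence, error bound, asymptotic efficiency, saddle point problem

{\bf Mathematics Subject Classifications (2010)}: 47H05, 62L20, 65K15, 90C15, 90C25

\section{Introduction}

Constrained convex programs, convex-concave games and monotone variational inequalities can all be written as
\begin{equation}\label{e:prob}
\text{find $\xb\in\HH$ such that}\quad 0\in A\xb+B\xb ,
\end{equation}
where $\HH$ is a separable real Hilbert space, $A\colon\HH\to2^\HH$ is maximally monotone, and $B\colon\HH\to\HH$ is monotone and $\mu$-Lipschitzian. Tseng's method \cite{Tseng} solves \eqref{e:prob} with two evaluations of $B$ per iteration, and the reflected methods of \cite{CV,Mal,MT} need only one. For the case where $B$ can only be sampled, Nguyen and V\~u \cite{NV} studied the iteration
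\begin{equation}\label{e:NV}
y_n=2x_n-x_{n-1},\qquad x_{n+1}=(\Id+\gamma_nA)^{-1}(x_n-\gamma_nr_n),
\end{equation}
in which $r_n$ is an unbiased estimation of $By_n$ with conditional variance $\sigma_n^2$. They proved weak almost sure convergence when $\sum_n\sigma_n^2<+\infty$. If one sample is drawn per iteration, the variance does not decay, and the natural hypothesis is that of Robbins and Monro,
\begin{equation}\label{e:RM}
\sum_{n\in\NN}\gamma_n=+\infty,\qquad\sum_{n\in\NN}\gamma_n^2\sigma_n^2<+\infty .
\end{equation}
For square-summable steps satisfying \eqref{e:RM}, convergence is obtained in \cite{NV} when $\dom A$ is bounded and $A$ or $B$ is uniformly monotone. The merely monotone case is left open in \cite[Remark 3.9(ii)]{NV}.

Some change to \eqref{e:NV} is unavoidable. If $B=0$, there is no noise and $A$ is the rotation by $\pi/2$ in the plane, then $\|x_n\|^2=\|x_0\|^2\prod_{k<n}(1+\gamma_k^2)^{-1}$, which stays away from $0$ for square-summable steps (see \cite{BL}). The usual remedies are growing batches \cite{BMSV,IJOT}, a vanishing Tikhonov or anchoring term \cite{KA,KNS,Soh}, or several evaluations of one sample, assumed Lipschitzian in mean square \cite{Pethick}. When $A=0$, it is enough to extrapolate with a larger step than the one used in the update \cite{H20,H22}. We shall see that this last remedy fails for the projected extragradient method.

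In this paper we keep the parameter $\gamma$ of the resolvent fixed and average the quantities that \eqref{e:NV} carries from one iteration to the next:
\begin{equation}\label{e:new}
y_n=2x_n-[x]_{n-1},\qquad x_{n+1}=(\Id+\gamma A)^{-1}\big([x]_n-\gamma[r]_n\big).
\end{equation}
Here $[u]_n=(1-\alpha_n)[u]_{n-1}+\alpha_nu_n$, and $\gamma_n=\gamma\alpha_n$ plays the role of the step size. For $\alpha_n\equiv1$ this is \eqref{e:NV} with a constant step. Our results give \eqref{e:new}, on general monotone inclusions, the main asymptotic guarantees of the stochastic gradient method in smooth convex minimization.
\begin{enumerate}
\item Condition \eqref{e:RM} is necessary and sufficient for weak almost sure convergence on every solvable problem \eqref{e:prob}. Moreover, $\dist(0,(A+B)x_n)\to0$ almost surely (Theorem \ref{t:as}).
\item Under an error bound, the squared error of the last iterate is of order $\alpha_n$, which can be taken of order $1/n$ (Theorem \ref{t:rate}). In finite dimension this covers every polyhedral problem, and almost every right-hand side of an arbitrary problem.
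\item The optimal asymptotic covariance is attained without strong monotonicity (Theorem \ref{t:clt}). With a correction phase of negligible length, neither an active manifold nor strict complementarity is needed to identify the limit law.
\end{enumerate}

Section \ref{s:2} collects the background. Section \ref{s:3} contains the algorithm, its convergence and its rates, together with the counterexample for the extragradient method. Section \ref{s:4} treats the ergodic means and saddle point problems.

\section{Notation and Background}\label{s:2}

We use the notation of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$ is the resolvent of $A$, and $P_X$ and $N_X$ are the projector onto and the normal cone to a closed convex set $X$. Throughout,
\[
T=A+B,\qquad Z=\zer T\neq\varnothing .
\]
The operator $T$ is maximally monotone. Hence $Z$ is closed and convex, and $\gra T$ is sequentially closed in $\HH^{\rm weak}\times\HH^{\rm strong}$ \cite[Corollary 25.5 and Proposition 20.38]{BC}.

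\begin{definition}
Let $\kappa\in\left]0,+\infty\right[$ and $\delta\in\left]0,+\infty\right]$. We say that $T$ satisfies the \emph{error bound} with constants $(\kappa,\delta)$ if
\begin{equation}\label{e:EB}
(\forall(x,q)\in\gra T)\qquad\|q\|\le\delta\ \Rightarrow\ \dist(x,Z)\le\kappa\|q\|.
\end{equation}
\end{definition}

A $\nu$-strongly monotone operator satisfies \eqref{e:EB} with constants $(1/\nu,+\infty)$. If $\dom A$ is bounded and \eqref{e:EB} holds, then it holds with $\delta=+\infty$ and a larger $\kappa$.

\begin{lemma}\label{l:EB}
Suppose that $\HH=\RR^d$.
\begin{enumerate}
\item\label{l:EBi} {\upshape(\cite{Rob})} If $\gra T$ is a finite union of polyhedra, then $T$ satisfies an error bound.
\item\label{l:EBii} {\upshape(\cite{Mig}, \cite[Theorem 12.65]{RW})} For Lebesgue almost every $b\in\ran T$, the set $T^{-1}b$ is a singleton $\{x_b\}$, and there is a matrix $L$ such that $\sup_{x\in T^{-1}(b+q)}\|x-x_b-Lq\|=o(\|q\|)$ as $q\to0$. In particular, $T-b$ satisfies an error bound.
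\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:exist}
Suppose that $Z=\{\xb\}$ and that \eqref{e:EB} holds. Let $\rho>0$, and let $\widetilde B\colon\HH\to\HH$ be monotone and Lipschitzian with
\[
\eta=\sup_{\|x-\xb\|\le\rho}\|\widetilde Bx-Bx\|<\min\{\delta,\rho/\kappa\}.
\]
Then $A+\widetilde B$ has a zero $x'$ with $\|x'-\xb\|\le\rho$.
\end{lemma}

\begin{proof}
Take $\varepsilon>0$ with $\eta+\varepsilon\rho<\min\{\delta,\rho/\kappa\}$. For $t\in[0,1]$, let $x_t$ be the zero of the maximally and $\varepsilon$-strongly monotone operator $A+(1-t)B+t\widetilde B+\varepsilon(\Id-\xb)$. Then $x_0=\xb$, and $t\mapsto x_t$ is continuous because $\varepsilon\|x_t-x_{t'}\|\le|t-t'|\,\|\widetilde Bx_t-Bx_t\|$. If $\|x_t-\xb\|=\rho$, then $Tx_t$ contains a vector of norm at most $\eta+\varepsilon\rho$, which contradicts \eqref{e:EB}. Hence $\|x_1-\xb\|<\rho$. Any weak sequential cluster point of $x_1$ as $\varepsilon\downarrow0$ has the required properties.
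\end{proof}

Random variables are defined on a probability space $(\Omega,\FF,\PP)$ with a filtration $(\FF_n)_{n\in\NN}$. We write $X_N=O_\PP(t_N)$ if $\|X_N\|/t_N$ is bounded in probability, and $X_N=o_\PP(t_N)$ if it tends to $0$ in probability. Convergence in law is denoted by $\Longrightarrow$. Recall that a series of $\HH$-valued martingale differences converges a.s.\ if its conditional variances are summable a.s. The letter $C$ denotes a finite constant that does not depend on the iteration counters and may change from line to line.

\begin{lemma}[\cite{RS}]\label{l:RS}
Let $(v_n)$, $(a_n)$, $(b_n)$, $(c_n)$ be nonnegative adapted sequences such that $\sum_n(a_n+b_n)<+\infty$ and $\E[v_{n+1}|\FF_n]\le(1+a_n)v_n+b_n-c_n$ a.s. Then, a.s., $(v_n)$ converges and $\sum_nc_n<+\infty$.
\end{lemma}

\begin{lemma}[{\cite[Proposition 2.3]{CP}, \cite[Lemma 2.6]{NV}}]\label{l:Opial}
Let $(x_n)$ be an $\HH$-valued random sequence. Suppose that $(\|x_n-\xs\|)$ converges a.s.\ for each $\xs\in Z$, and that a.s.\ every weak sequential cluster point of $(x_n)$ lies in $Z$. Then $(x_n)$ converges weakly a.s.\ to a $Z$-valued random variable.
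\end{lemma}

\section{Algorithm and convergences}\label{s:3}

We write \eqref{e:new} in terms of the running means $z_n=[x]_{n-1}$ and $w_n=[r]_{n-1}$.

\begin{algorithm}\label{a:main}
Let $\gamma\in\left]0,1/(16\mu)\right]$, let $(\alpha_n)_{n\in\NN}$ be a sequence in $\left]0,1\right]$, and let $z_0,w_0\in\HH$. Iterate
\begin{equation}\label{e:alg}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
x_n=J_{\gamma A}(z_n-\gamma w_n)\\
y_n=2x_n-z_n\\
\text{draw $r_n$ with }\E[r_n|\FF_n]=By_n\\
z_{n+1}=z_n+\alpha_n(x_n-z_n)\\
w_{n+1}=w_n+\alpha_n(r_n-w_n),
\end{array}
\right.
\end{equation}
where $r_n$ is square integrable and $\FF_{n+1}$-measurable.
\end{algorithm}

\begin{remark}\label{r:alg}
We comment on the origin and the form of \eqref{e:alg}.
\begin{enumerate}
\item For minimization problems, averaging both the iterate and the stochastic gradient around a projection with a fixed parameter is an idea of Ruszczy\'nski \cite{Rus}; see also \cite{GRW} and the normal map method of \cite{MQ}. These methods do not sample at a reflected point. Running means also appear in the optimistic method tested numerically in \cite{Omega}, and in the augmented saddle dynamics of \cite{ZYM}, where almost sure convergence is shown for the linear programs of constrained reinforcement learning.
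\item No other sampling point on the line through $z_n$ and $x_n$ works. Suppose that $y_n=z_n+\theta(x_n-z_n)$ with $\theta\ne2$. Take $\HH=\mathbb C$, $\beta=\gamma\mu$, $\gamma B=i\beta\Id$, $\gamma A=i(\omega-\beta)\Id$, and no noise. Each step multiplies $(z_n,w_n)$ by $\Id+\alpha_nS$, where the eigenvalues $t$ of the matrix $S$ solve
\[
t(1+t)+i\beta(1+\theta t)+i(\omega-\beta)(1+t)^2=0 .
\]
One root is $t=-i\omega/(1+i\beta(\theta-2))+O(\omega^2)$. Its real part is positive for small $\omega$ of a suitable sign. The iterates started at the corresponding eigenvector diverge whenever $\sum_n\alpha_n=+\infty$.
\item The constant $1/16$ has not been optimized.
\end{enumerate}
\end{remark}

The analysis uses the quantities
\begin{equation}\label{e:not}
\begin{gathered}
d_n=x_n-z_n,\qquad s_n=\gamma(w_n-Bz_n),\qquad e_n=r_n-By_n,\\
q_n=Bx_n-w_n-d_n/\gamma,\qquad R_n=\tfrac1{16}\|d_n\|^2+\|s_n\|^2 .
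\end{gathered}
\end{equation}
The definition of the resolvent gives $q_n\in Tx_n$. For $\xs\in Z$, set
\begin{equation}\label{e:V}
V_n(\xs)=\|z_n-\xs\|^2-2\gamma\scal{z_n-\xs}{w_n-B\xs}+5\|s_n\|^2 .
\end{equation}
All the convergence results rest on the next lemma. In it, the decrease is of first order in $\alpha_n$, whereas the noise contributes only at second order.

\begin{lemma}\label{l:main}
Let $\xs\in Z$ and $n\in\NN$, and write $V_n=V_n(\xs)$. Then
\begin{gather}
\tfrac12\|z_n-\xs\|^2+\|s_n\|^2\le V_n\le2\|z_n-\xs\|^2+6\|s_n\|^2,\label{e:b1}\\
\|x_n-\xs\|^2\le4V_n,\qquad\|y_n-\xs\|^2\le30V_n,\qquad\gamma^2\|q_n\|^2\le20R_n\le40V_n,\label{e:b2}\\
\E[V_{n+1}|\FF_n]\le V_n-\alpha_nR_n+5\gamma^2\alpha_n^2\,\E[\|e_n\|^2|\FF_n].\label{e:key}
\end{gather}
\end{lemma}

\begin{proof}
Replace $A$ by $\gamma(A(\cdot+\xs)+B\xs)$ and $B$ by $\gamma(B(\cdot+\xs)-B\xs)$. Subtract $\xs$ from $x_n,y_n,z_n$, and replace $w_n,r_n$ by $\gamma(w_n-B\xs),\gamma(r_n-B\xs)$. This leaves $d_n,s_n,V_n$ unchanged and multiplies $e_n,q_n$ by $\gamma$. We may therefore assume that $\gamma=1$, $\xs=0$, $0\in A0$, $B0=0$, and that $B$ is $\frac1{16}$-Lipschitzian. We drop the index $n$.

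We have $V=\|z\|^2-2\scal{z}{Bz}-2\scal zs+5\|s\|^2$ and $0\le\scal z{Bz}\le\frac1{16}\|z\|^2$. Since $2|\scal zs|$ is at most $\frac14\|z\|^2+4\|s\|^2$ and at most $\|z\|^2+\|s\|^2$, we obtain \eqref{e:b1}. Next, $J_A$ is nonexpansive and fixes $0$, so
\[
\|x\|\le\|z-w\|\le\tfrac{17}{16}\|z\|+\|s\|\le2\sqrt V
\]
by \eqref{e:b1} and the Cauchy--Schwarz inequality. Thus $\|y\|\le(4+\sqrt2)\sqrt V$ and $\|d\|\le(2+\sqrt2)\sqrt V$, whence $R\le2V$. Also, $q=Bx-Bz-s-d$ gives $\|q\|\le\frac{17}{16}\|d\|+\|s\|\le\sqrt{20R}$. This proves \eqref{e:b2}.

Now set $g=By-w$, $z^+=z+\alpha d$ and $w^+=w+\alpha g$. These are $\FF_n$-measurable, and $(z_{n+1},w_{n+1})=(z^+,w^++\alpha e)$. Let $Q(z,w)=\|z\|^2-2\scal zw$. Since $\E[e|\FF_n]=0$,
\begin{equation}\label{e:p1}
\E[V_{n+1}|\FF_n]=Q(z^+,w^+)+5\|w^+-Bz^+\|^2+5\alpha^2\E[\|e\|^2|\FF_n].
\end{equation}
Put
\[
I=\scal zd-\scal dw-\scal zg,\qquad D=\|d\|^2-2\scal dg ,
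\]
so that $Q(z^+,w^+)-Q(z,w)=2\alpha I+\alpha^2D$. We have $-d-w\in A(z+d)$ and $w+g=B(z+2d)$. The monotonicity of $A$ and $B$ therefore yields
\[
0\le\scal{-d-w}{z+d}+\scal{w+g}{z+2d}=-I-D .
\]
Moreover, $g=(By-Bz)-s$ and $\|By-Bz\|\le\frac18\|d\|$, so
\[
D\ge\tfrac34\|d\|^2-2\|d\|\,\|s\|\ge\tfrac14\|d\|^2-2\|s\|^2 .
\]
As $1\le2-\alpha\le2$, it follows that
\begin{equation}\label{e:p2}
Q(z^+,w^+)-Q(z,w)\le-\alpha(2-\alpha)D\le-\tfrac\alpha4\|d\|^2+4\alpha\|s\|^2 .
\end{equation}
Finally, $w^+-Bz^+=(1-\alpha)s+\alpha u$, where $u=By-Bz+(Bz-Bz^+)/\alpha$ has norm at most $\frac3{16}\|d\|$. By convexity,
\begin{equation}\label{e:p3}
5\|w^+-Bz^+\|^2\le5\|s\|^2-5\alpha\|s\|^2+\tfrac{45}{256}\alpha\|d\|^2 .
\end{equation}
Since $\frac14-\frac{45}{256}\ge\frac1{16}$, inserting \eqref{e:p2} and \eqref{e:p3} into \eqref{e:p1} gives \eqref{e:key}.
\end{proof}

We allow the variance to grow with the sampling point, as it does for random linear operators:
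\begin{equation}\label{e:var}
(\forall n\in\NN)\qquad\E[\|r_n-By_n\|^2|\FF_n]\le\sigma_n^2(1+\|y_n\|^2),
\end{equation}
where $\sigma_n$ is $\FF_n$-measurable.

\begin{theorem}\label{t:as}
Consider Algorithm \ref{a:main} under \eqref{e:var}.
\begin{enumerate}
\item\label{t:asi} Suppose that
\begin{equation}\label{e:RM2}
\sum_{n\in\NN}\alpha_n=+\infty\qquad\text{and}\qquad\sum_{n\in\NN}\alpha_n^2\sigma_n^2<+\infty\quad\text{a.s.}
\end{equation}
Then, a.s., $q_n\to0$, and $(x_n)$, $(y_n)$, $(z_n)$ converge weakly to the same $Z$-valued random variable.
\item\label{t:asii} Suppose that $(\sigma_n)$ is deterministic and that \eqref{e:RM2} fails. Then there are a solvable problem on $\RR$, a starting point, and estimations satisfying \eqref{e:var}, for which a.s.\ $(x_n)$ does not converge to a solution.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:asi}: Fix $\xs\in Z$. By \eqref{e:b2}, $1+\|y_n\|^2\le1+2\|\xs\|^2+60V_n(\xs)$. Hence \eqref{e:key} and Lemma \ref{l:RS} show that, a.s.,
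\begin{equation}\label{e:p4}
(V_n(\xs))_{n\in\NN}\ \text{converges}\qquad\text{and}\qquad\sum_{n\in\NN}\alpha_nR_n<+\infty .
\end{equation}
In particular, $(x_n)$, $(y_n)$ and $(z_n)$ are bounded a.s. It then follows from \eqref{e:var} and \eqref{e:RM2} that $\sum_n\alpha_ne_n$ converges a.s. We fix an outcome for which these properties hold.

We first show that $R_n\to0$. The number $\sqrt{R_n}$ is a fixed Lipschitzian function of $(z_n,w_n)$. Furthermore,
\[
(z_{n+1},w_{n+1})-(z_n,w_n)=\alpha_n(d_n,By_n-w_n)+\alpha_n(0,e_n),
\]
and $\|d_n\|+\gamma\|By_n-w_n\|\le\frac98\|d_n\|+\|s_n\|\le5\sqrt{R_n}$. Thus, for $m\le k$,
\[
\sqrt{R_m}\le\sqrt{R_k}+C\sum_{n=m}^{k-1}\alpha_n\sqrt{R_n}+C\Big\|\sum_{n=m}^{k-1}\alpha_ne_n\Big\| .
\]
Let $\varepsilon>0$, and let $k\ge m$ be the first index with $\sqrt{R_k}\le\varepsilon$. It exists by \eqref{e:p4}, because $\sum_n\alpha_n=+\infty$. For $m\le n<k$ we have $\sqrt{R_n}\le R_n/\varepsilon$. Therefore
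\[
\sqrt{R_m}\le\varepsilon+\frac C\varepsilon\sum_{n\ge m}\alpha_nR_n+C\sup_{j\ge m}\Big\|\sum_{n=m}^{j}\alpha_ne_n\Big\| .
\]
Letting $m\to+\infty$ and then $\varepsilon\downarrow0$ gives $R_n\to0$. Hence $d_n\to0$, $s_n\to0$ and $q_n\to0$.

Since $q_n\in Tx_n$, every weak sequential cluster point of $(x_n)$ lies in $Z$. By the monotonicity of $B$ and $A$,
\[
0\le\scal{x_n-\xs}{Bx_n-B\xs}\le\scal{x_n-\xs}{q_n}\to0 .
\]
As $z_n-x_n\to0$ and $w_n-Bx_n\to0$, we deduce from \eqref{e:V} that $V_n(\xs)-\|x_n-\xs\|^2\to0$. Thus $(\|x_n-\xs\|)$ converges a.s. Lemma \ref{l:Opial} gives the weak convergence of $(x_n)$, and that of $(y_n)$ and $(z_n)$ follows from $d_n\to0$.

\ref{t:asii}: If $\sum_n\alpha_n<+\infty$, take $A=\partial|\cdot|$, $B=0$, $r_n\equiv0$, $w_0=0$ and $z_0>\gamma(1+\sum_n\alpha_n)$. Then $Z=\{0\}$ and $|d_n|\le\gamma$, so $\inf_nx_n>0$. If $\sum_n\alpha_n^2\sigma_n^2=+\infty$, take $A=B=0$ and independent $r_n\sim\mathcal N(0,\sigma_n^2)$. Then $x_{n+1}=x_n-\gamma\alpha_nr_n$, and this Gaussian series diverges a.s.
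\end{proof}

\begin{theorem}\label{t:rate}
Suppose that \eqref{e:var} holds with a constant $\sigma_n\equiv\sigma$, and that $T$ satisfies \eqref{e:EB}. Set $c=(64+80\kappa^2/\gamma^2)^{-1}$ and $U_n=\inf_{\xs\in Z}V_n(\xs)$, and suppose that
\begin{equation}\label{e:steps}
\sum_{n\in\NN}\alpha_n^2<+\infty\qquad\text{and}\qquad\limsup_{n\to+\infty}\Big(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\Big)<c .
\end{equation}
Then there are events $(\Omega_m)_{m\in\NN}$ with $\PP(\Omega_m)\to1$ such that $\E[1_{\Omega_m}U_n]=O(\alpha_n)$ for each $m$. Consequently,
\[
\dist(x_n,Z)^2+\|q_n\|^2=O_\PP(\alpha_n).
\]
If $\delta=+\infty$, then $\E[\dist(x_n,Z)^2+\|q_n\|^2]=O(\alpha_n)$.
\end{theorem}

\begin{proof}
Condition \eqref{e:steps} implies \eqref{e:RM2}. For $\xs\in Z$, Lemma \ref{l:main} and \eqref{e:var} give
\[
\E V_{n+1}(\xs)\le(1+C\alpha_n^2)\,\E V_n(\xs)+C\alpha_n^2 .
\]
Hence $\sup_n\E V_n(\xs)<+\infty$, and so $\sup_n\E\|e_n\|^2<+\infty$. Taking the infimum in \eqref{e:key} over a countable dense subset of $Z$, we obtain
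\[
\E[U_{n+1}|\FF_n]\le U_n-\alpha_nR_n+5\gamma^2\alpha_n^2\E[\|e_n\|^2|\FF_n].
\]
When $\|q_n\|\le\delta$, it follows from \eqref{e:b1}, \eqref{e:EB} and \eqref{e:b2} that
\[
U_n\le2\dist(z_n,Z)^2+6\|s_n\|^2\le4\kappa^2\|q_n\|^2+4\|d_n\|^2+6\|s_n\|^2\le R_n/c .
\]
For $n\ge m$, let $\Omega_{m,n}$ be the event that $\|q_k\|\le\delta$ for $m\le k<n$, and let $u_n=\E[1_{\Omega_{m,n}}U_n]$. Since $\Omega_{m,n+1}\in\FF_n$, we get $u_{n+1}\le(1-c\alpha_n)u_n+C\alpha_n^2$. By \eqref{e:steps}, there is $c'\in\left]0,c\right[$ such that $\alpha_n/\alpha_{n+1}\le1+c'\alpha_n$ for large $n$. For such $n$,
\[
\frac{u_{n+1}}{\alpha_{n+1}}\le\big(1-(c-c')\alpha_n\big)\frac{u_n}{\alpha_n}+2C\alpha_n ,
\]
so $(u_n/\alpha_n)$ is bounded. Let $\Omega_m=\bigcap_{n\ge m}\Omega_{m,n}$. Then $\PP(\Omega_m)\to1$ by Theorem \ref{t:as}, and $\Omega_m=\Omega$ if $\delta=+\infty$. It remains to note that $\dist(x_n,Z)^2\le4U_n$ and $\gamma^2\|q_n\|^2\le40U_n$.
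\end{proof}

The choice $\alpha_n=\min\{1,a/(n+1)\}$ with $a>1/c$ gives the rate $1/n$. At the price of a logarithm, $\kappa$ need not be known.

\begin{corollary}\label{c:generic}
Let $\HH=\RR^d$ and $b\in\ran(A+B)$. Apply Algorithm \ref{a:main} to $A$ and $B-b$ with $\alpha_n=\log(n+2)/(n+2)$, and suppose that \eqref{e:var} holds with $\sigma_n\equiv\sigma$. Then $(x_n)$ converges a.s.\ to a solution of $b\in Ax+Bx$. Moreover,
\[
\dist\big(x_n,(A+B)^{-1}b\big)=O_\PP\big(\sqrt{\log(n)/n}\big)
\]
for almost every such $b$, and for every such $b$ if $\gra(A+B)$ is a finite union of polyhedra.
\end{corollary}

\begin{proof}
Here $1/\alpha_{n+1}-1/\alpha_n\to0$. Combine Theorems \ref{t:as} and \ref{t:rate} with Lemma \ref{l:EB}.
\end{proof}

\begin{remark}
These results compare with earlier work as follows.
\begin{enumerate}
\item Condition \eqref{e:RM2} contains both regimes of \cite[Theorem 3.5]{NV}: non-vanishing steps with summable variances, and square-summable steps with persistent noise. Uniform monotonicity, boundedness of $\dom A$ and monotonicity of the steps are not needed.
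\item The bias-corrected method of \cite{Pethick} converges a.s.\ under constraints, and also on some nonmonotone problems. It evaluates one sample at two points and requires samples that are Lipschitzian in mean square. Theorem \ref{t:as} makes no regularity assumption on the samples.
\item For $A=0$ and under a global error bound, \cite{H20} obtains the mean square rate $O(n^{-1/3})$, and $O(1/n)$ when $B$ is affine. Theorem \ref{t:rate} gives $O(1/n)$ for nonlinear $B$ and arbitrary $A$. This order is optimal already for estimating a mean.
\item Let $A=N_X$ for a polyhedron $X\subset\RR^d$, and let $\xb$ be the limit in Theorem \ref{t:as}. Then $x_n$ maximizes $\scal{q_n-Bx_n}{\cdot}$ over $X$, and $q_n-Bx_n\to-B\xb$. Hence $x_n$ eventually lies in the face of $X$ exposed by $-B\xb$. The projected stochastic gradient method does not have this identification property \cite{DR}.
\item We do not claim a last-iterate rate in the absence of an error bound. For worst-case residual bounds obtained by anchoring or regularization, see \cite{CL,KA,LK,Soh}.
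\end{enumerate}
\end{remark}

We close this section with the double step-size extragradient method
\begin{equation}\label{e:DSEG}
y_n=P_X\big(x_n-\lambda_n\sB(x_n,\zeta_n)\big),\qquad x_{n+1}=P_X\big(x_n-\gamma_n\sB(y_n,\zeta_n')\big),
\end{equation}
where the samples $\zeta_n,\zeta_n'$ are independent copies of $\zeta$ and $\E\,\sB(\cdot,\zeta)=B$. For $X=\RR^d$, it converges a.s.\ when $\sum_n\gamma_n\lambda_n=+\infty$, $\sum_n\gamma_n^2<+\infty$ and $\sum_n\gamma_n\lambda_n^2<+\infty$ \cite{H20}. It is known that it may fail if $\zeta_n'=\zeta_n$ \cite{YL}. The next result shows that, under constraints, it fails with independent samples as well.

\begin{theorem}\label{t:DSEG}
Let $X=[-1,1]^2\times[0,1]$, let $\zeta$ equal $-6$ or $8$ with probability $1/2$ each, and let
\[
\sB\big((u_1,u_2,v),\zeta\big)=\big(u_2-\zeta v,\,-u_1,\,\zeta(2+u_1)\big),
\]
the monotone operator of the bilinear game $\min_{u_1}\max_{u_2,v}\,u_1u_2-\zeta v(2+u_1)$. Then $\zer(N_X+B)=\{0\}$. There is an absolute constant $C$ such that, for all positive steps with $(\lambda_n)$ nonincreasing, the iterates \eqref{e:DSEG} started at $x_0=(1,0,0)$ satisfy
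\[
\PP(x_n\to0)\le C\Big(\lambda_0+\sum_{n\in\NN}\gamma_n^2\Big).
\]
\end{theorem}

For instance, $\lambda_n=\varepsilon(n+1)^{-1/4}$ and $\gamma_n=\varepsilon(n+1)^{-3/4}$ satisfy the three conditions above, and the probability of convergence is $O(\varepsilon)$.

\begin{proof}
Since $\E\zeta=1$, the last component of $B$ is at least $1$ on $X$. A solution therefore has $v=0$, and then $u=(u_1,u_2)=0$. By enlarging $C$, we may assume that all the steps are smaller than a suitable absolute constant.

Write $x_n=(u^n,v^n)$, and let $\FF_n$ be generated by the samples drawn before step $n$. Since $\zeta_n'$ is independent of $y_n$ and $\FF_n$, we have $\E[(v^{n+1})^2|\FF_n]\le(v^n)^2-2\gamma_nv^n+C\gamma_n^2$. Hence
\begin{equation}\label{e:v}
\sum_{n\in\NN}\gamma_n\E v^n\le C\sum_{n\in\NN}\gamma_n^2 .
\end{equation}

Suppose that $\|u^n\|<1/2$, and omit the index $n$. The projections do not affect the first two coordinates, and
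\[
y_1=u_1-\lambda(u_2-\zeta v),\qquad y_2=u_2+\lambda u_1,\qquad\big|y_3-\lambda\max\{-\zeta,0\}(2+u_1)\big|\le v .
\]
Since $\E\max\{-\zeta,0\}=3$, we obtain
\begin{equation}\label{e:drift}
\big\|\E[u^{n+1}-u^n|\FF_n]-\gamma_nF_{\lambda_n}(u^n)\big\|\le C\gamma_nv^n,
\end{equation}
where $F_\lambda(u)=(-u_2+2\lambda u_1+6\lambda,\ u_1-\lambda u_2)$. The field $F_\lambda$ vanishes at $c_\lambda=6\lambda(\lambda,1)/(1-2\lambda^2)$. With $a=u-c_\lambda$, set $\Phi_\lambda(u)=a_1^2+a_2^2-3\lambda a_1a_2\ge0$. Then
\[
\scal{\nabla\Phi_\lambda(u)}{F_\lambda(u)}=(2a_1-3\lambda a_2)(2\lambda a_1-a_2)+(2a_2-3\lambda a_1)(a_1-\lambda a_2)=\lambda\Phi_\lambda(u)\ge0 .
\]

Let $\varphi\colon\RR\to[0,1]$ be smooth and nondecreasing, equal to $0$ below $1/100$ and to $1$ above $1/10$, and set $\Psi_\lambda=\varphi\circ\Phi_\lambda$. For small $\lambda$, the function $\Phi_\lambda$ is uniformly close to $\|u\|^2$ on the square. Thus $\Psi_\lambda(u)=0$ if $\|u\|\le1/20$, while $\Psi_\lambda(u)=1$ and $\nabla\Psi_\lambda(u)=0$ if $\|u\|\ge1/2$. The first and second derivatives of $(\lambda,u)\mapsto\Psi_\lambda(u)$ are bounded, and $\|u^{n+1}-u^n\|\le C\gamma_n$. Taylor's formula and \eqref{e:drift} therefore give, for every value of $u^n$,
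\[
\E[\Psi_{\lambda_{n+1}}(u^{n+1})|\FF_n]\ge\Psi_{\lambda_n}(u^n)-C(\gamma_nv^n+\gamma_n^2+\lambda_n-\lambda_{n+1}).
\]
Summing, and using \eqref{e:v} and $\Psi_{\lambda_0}(u^0)=1$, we get $\E[1-\Psi_{\lambda_n}(u^n)]\le C(\lambda_0+\sum_k\gamma_k^2)$. On the event $\{x_n\to0\}$, the integrand is eventually equal to $1$. Fatou's lemma completes the proof.
\end{proof}

\section{Ergodic convergences}\label{s:4}

We now determine the error to first order. For a sequence $(u_n)$, we write $\hat u_N=N^{-1}\sum_{n<N}u_n$.

\begin{problem}\label{p:clt}
Solve \eqref{e:prob} by Algorithm \ref{a:main} with $\alpha_n=(n+1)^{-p}$, where $1/2<p<1$, under the following assumptions.
\begin{enumerate}
\item $r_n=\sB(y_n,\xi_n)$, where the $\xi_n$ are independent copies of $\xi$ and $\FF_n=\sigma(\xi_0,\dots,\xi_{n-1})$. The map $\sB$ is measurable, $\E\,\sB(y,\xi)=By$, $\E\|\sB(y,\xi)-By\|^2\le\sigma^2(1+\|y\|^2)$, and $y\mapsto\sB(y,\xi)$ is continuous in mean square at the solution.
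\item $Z=\{\xb\}$, and $T$ satisfies the error bound \eqref{e:EB}.
\item There is a bounded linear operator $M$ such that the remainder $h(y)=By-B\xb-M(y-\xb)$ satisfies $\|h(y)\|\le C\|y-\xb\|^2$ near $\xb$.
\end{enumerate}
We denote by $W$ a centered Gaussian vector whose covariance $\Sigma$ is that of $\sB(\xb,\xi)$.
\end{problem}

Since $B$ is Lipschitzian, the bound on $h$ holds on all of $\HH$ for a larger $C$.

Averaging the iterates is appropriate when $T^{-1}$ is smooth at $0$. Otherwise we add a correction, in the spirit of Le Cam's one-step estimator \cite[Section 5.7]{vdV}. No derivative has to be estimated: dilating the sampling point about $\hat y_N$ reduces the noise and preserves both monotonicity and the Lipschitz constant.

\begin{algorithm}\label{a:corr}
After $N$ iterations, set $K=N^{1/5}$ and $N'=\lceil N^{9/10}\rceil$, and define
\begin{equation}\label{e:dil}
\widetilde\sB(y,\xi)=\hat r_N+\frac1K\Big(\sB\big(\hat y_N+K(y-\hat y_N),\xi\big)-\hat r_N\Big).
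\end{equation}
Run $N'$ iterations of Algorithm \ref{a:main} with the estimations $\widetilde\sB$, new samples, the constant relaxation $\alpha'=N^{-1/5}/\sqrt{N'}$, and the starting point $(\hat y_N,\hat r_N)$. Return one of the resulting iterates $x_0',\dots,x'_{N'-1}$, chosen uniformly at random, and call it $\tilde x_N$.
\end{algorithm}

The total number of samples is $N+N'=(1+o(1))N$.

\begin{lemma}\label{l:erg}
In Problem \ref{p:clt}, the following hold.
\begin{enumerate}
\item\label{l:ergi} $N^{-1}\sum_{n<N}\big(\|x_n-\xb\|^2+\|y_n-\xb\|^2+\|q_n\|^2\big)=O_\PP(N^{-p})$.
\item\label{l:ergii} $\sqrt N\,\hat e_N\Longrightarrow W$.
\item\label{l:ergiii} $\hat q_N=-\hat e_N+o_\PP(N^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Theorem \ref{t:rate} gives $\E[1_{\Omega_m}V_n(\xb)]=O(n^{-p})$ for each $m$. Together with \eqref{e:b2}, this proves \ref{l:ergi}.

\ref{l:ergii}: By Theorem \ref{t:as} and \eqref{e:EB}, $x_n\to\xb$ a.s. Since $d_n\to0$, also $y_n\to\xb$ a.s. Hence the martingale differences $m_n=e_n-(\sB(\xb,\xi_n)-B\xb)$ have conditional variances $v_n\to0$ a.s. By dominated convergence, $\E\|\sum_{n<N}1_{\{v_n\le1\}}m_n\|^2=o(N)$, and a.s.\ only finitely many $v_n$ exceed $1$. Thus $\hat m_N=o_\PP(N^{-1/2})$. The claim follows from the central limit theorem for i.i.d.\ square integrable vectors in $\HH$.

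\ref{l:ergiii}: Let $u_n$ be either $z_n-\xb$ or $w_n-B\xb$. By \eqref{e:b1}, $\E[1_{\Omega_m}\|u_n\|]=O(n^{-p/2})$. Summation by parts, as in \cite{PJ}, gives
\[
\sum_{n<N}\frac{u_{n+1}-u_n}{\alpha_n}=N^pu_N-u_0-\sum_{n=1}^{N-1}\big((n+1)^p-n^p\big)u_n=O_\PP(N^{p/2}).
\]
In view of \eqref{e:alg} and $p<1$, both $\hat d_N$ and $\hat r_N-\hat w_N$ are $o_\PP(N^{-1/2})$. Since $y_n-x_n=d_n$, we derive from \eqref{e:not} that
\[
q_n=-e_n+(r_n-w_n)-d_n/\gamma-Md_n+h(x_n)-h(y_n).
\]
We average this identity and use \ref{l:ergi} with $p>1/2$.
\end{proof}

\begin{theorem}\label{t:clt}
Consider Problem \ref{p:clt}.
\begin{enumerate}
\item\label{t:clti} Suppose that there is a bounded linear operator $L$ such that $\|x-\xb-Lq\|\le C\|q\|^2$ for all $(x,q)\in\gra T$ with $q$ near $0$. Then
\[
\sqrt N(\hat x_N-\xb)\Longrightarrow LW\sim\mathcal N(0,L\Sigma L^*).
\]
\item\label{t:cltii} Suppose that $p>4/5$. Then the output of Algorithm \ref{a:corr} satisfies
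\begin{equation}\label{e:oracle}
\tilde q_N\in(A+B)\tilde x_N\qquad\text{for some}\qquad\tilde q_N=-\hat e_N+o_\PP(N^{-1/2}).
\end{equation}
In particular, if $\Lambda\colon\HH\to\HH$ is continuous and positively homogeneous, and $\|x-\xb-\Lambda(q)\|=o(\|q\|)$ as $q\to0$ with $(x,q)\in\gra T$, then
\[
\sqrt N(\tilde x_N-\xb)\Longrightarrow\Lambda(W).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:clti}: Since $q_n\in Tx_n$ and $q_n\to0$, we have a.s.\ $\|x_n-\xb-Lq_n\|\le C\|q_n\|^2$ for all but finitely many $n$. By Lemma \ref{l:erg}, $\hat x_N-\xb=-L\hat e_N+o_\PP(N^{-1/2})$. The claim follows because $W$ is symmetric.

\ref{t:cltii}: We omit the subscript $N$ and set $\rho=N^{-2/5}$. We have
\[
\hat r-B\hat y-\hat e=\frac1N\sum_{n<N}h(y_n)-h(\hat y).
\]
By Lemma \ref{l:erg} and $p>4/5$, the event
\begin{equation}\label{e:good}
\|\hat y-\xb\|\le\rho,\qquad\|\hat r-B\hat y-\hat e\|\le\rho^2,\qquad\|\hat e\|\le N^{-9/20}
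\end{equation}
has probability tending to $1$. We work on this event, and all expectations below are conditional on $\FF_N$.

The mean $\widetilde B$ of \eqref{e:dil} is monotone and $\mu$-Lipschitzian. The terms in $M$ cancel in its difference with $B$:
\[
\widetilde By-By=\Big(1-\frac1K\Big)(\hat r-B\hat y)+\frac{h(\hat y+K(y-\hat y))-h(\hat y)}{K}-h(y)+h(\hat y).
\]
Hence \eqref{e:good} yields
\begin{equation}\label{e:model}
(\forall y\in\HH)\qquad\|\widetilde By-By-\hat e\|\le C\big(N^{-3/5}+K\|y-\hat y\|^2\big).
\end{equation}
As $K\rho^2=N^{-3/5}$, we get $\|\widetilde By-By\|\le N^{-9/20}+CN^{-3/5}=o(\rho)$ uniformly for $\|y-\xb\|\le\rho$. For large $N$, Lemma \ref{l:exist} thus provides $x'\in\zer(A+\widetilde B)$ with $\|x'-\xb\|\le\rho$.

We apply Lemma \ref{l:main} to the second run and the solution $x'$, marking its quantities with primes. We have $\|z_0'-x'\|\le2\rho$ and $s_0'=\gamma(\hat r-B\hat y)/K$, so $V_0'\le C\rho^2$. Since $\rho\le1/K$, the conditional variance at step $j$ is at most
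\[
\frac{\sigma^2}{K^2}\big(1+\|\hat y+K(y_j'-\hat y)\|^2\big)\le C(K^{-2}+V_j').
\]
Therefore \eqref{e:key} gives
\[
\E V_{j+1}'\le(1+C\alpha'^2)\,\E V_j'-\alpha'\,\E R_j'+C\alpha'^2K^{-2}.
\]
Because $N'\alpha'^2=K^2\rho^2\le1$, it follows that
\[
\max_{j\le N'}\E V_j'\le C\rho^2\qquad\text{and}\qquad\frac1{N'}\sum_{j<N'}\E R_j'\le\frac{C\rho^2}{\alpha'N'}\le CN^{-21/20}.
\]
Let $q'\in(A+\widetilde B)\tilde x$ be the residual at the selected index. By \eqref{e:b2}, $\E\|q'\|^2\le CN^{-21/20}$ and $\E\|\tilde x-\hat y\|^2\le C\rho^2$. Set $\tilde q=q'-\widetilde B\tilde x+B\tilde x\in T\tilde x$. Then \eqref{e:model} gives
\[
\E\|\tilde q+\hat e\|\le C\big(N^{-21/40}+N^{-3/5}\big)=o(N^{-1/2}),
\]
which proves \eqref{e:oracle}. Finally, $\sqrt N\tilde q_N\Longrightarrow W$ and $\sqrt N(\tilde x_N-\xb)=\Lambda(\sqrt N\tilde q_N)+o_\PP(1)$. The continuous mapping theorem gives the last claim.
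\end{proof}

\begin{corollary}\label{c:clt}
Let $\HH=\RR^d$, let $A$ be any maximally monotone operator, and suppose that $B$ has a locally Lipschitzian derivative. Suppose that the samples satisfy the first assumption of Problem \ref{p:clt}, with mean square continuity at every point, and let $4/5<p<1$. Then, for almost every $b\in\ran(A+B)$, Algorithm \ref{a:corr} applied to $b\in Ax+Bx$ satisfies
\[
\sqrt N(\tilde x_N-x_b)\Longrightarrow\mathcal N(0,L\Sigma L^*),
\]
where $x_b$ is the solution, $L$ is the derivative of $(A+B)^{-1}$ at $b$, and $\Sigma$ is the covariance of $\sB(x_b,\xi)$.
\end{corollary}

\begin{proof}
By Lemma \ref{l:EB}\ref{l:EBii}, Theorem \ref{t:clt}\ref{t:cltii} applies with $\Lambda=L$.
\end{proof}

\begin{remark}
We relate Theorem \ref{t:clt} to the known lower and upper bounds.
\begin{enumerate}
\item The covariance $L\Sigma L^*$ cannot be improved. Let $\HH=\RR^d$ and $\sB(y,\xi)=By+\xi$, where $\xi\sim\mathcal N(b,\Sigma)$, $\Sigma$ is invertible and $b$ is unknown. Any method making $N$ calls is an estimator of a point of $T^{-1}(-b)$ from $N$ Gaussian observations. By the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV}, its local risk at $b=0$, for any bowl-shaped loss, is at least that of $\mathcal N(0,L\Sigma L^*)$. The corresponding lower bound for general sampling distributions is proved in \cite{DDJ,DR}.
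\item The optimality of averaging goes back to \cite{PJ}. It was extended to constrained minimization in \cite{DR}, and to the stochastic forward-backward method in \cite{DDJ}. These extensions assume an active manifold along which the operator is locally strongly monotone. That assumption fails for bilinear games with mixed equilibria, and it is not used in Theorem \ref{t:clt}.
\item If $\gra T$ is a finite union of polyhedra and $T^{-1}$ is single-valued near $0$, then Theorem \ref{t:clt}\ref{t:cltii} applies with a piecewise linear $\Lambda$, whether or not strict complementarity holds. The limit $\Lambda(W)$ need not be Gaussian. It is the law found in \cite{KR} for the exact solution of the sample average problem. Here it is reached by a method that stores a fixed number of vectors and evaluates each sample once.
\end{enumerate}
\end{remark}

We finish with saddle point problems.

\begin{problem}\label{p:saddle}
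Let $\HH$ and $\GG$ be separable real Hilbert spaces, and let $f$ and $g$ be proper lower semicontinuous convex functions on $\HH$ and $\GG$. Let $\Phi\colon\HH\times\GG\to\RR$ be convex-concave with a $\mu$-Lipschitzian gradient. Find a saddle point, assumed to exist, of
\[
G(x,v)=f(x)+\Phi(x,v)-g^*(v).
\]
\end{problem}

The primal-dual problem with an infimal convolution studied in \cite[Section 4]{NV} is the case where $\Phi$ is the sum of a convex function of $x$, a bilinear term and a concave function of $v$. Here the bilinear term may be sampled as well. We apply Algorithm \ref{a:main} in $\HH\times\GG$ to $A=\partial f\times\partial g^*$ and $B=(\nabla_x\Phi,-\nabla_v\Phi)$, and denote its iterates by $(x_n,v_n)$. Each iteration uses one sample of $\nabla\Phi$ and evaluates the proximity operators of $\gamma f$ and $\gamma g^*$ in parallel.

\begin{corollary}
In Problem \ref{p:saddle}, suppose that \eqref{e:var} holds with $\sigma_n\equiv\sigma$.
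\begin{enumerate}
\item If $(\alpha_n)\in\ell_2(\NN)\setminus\ell_1(\NN)$, then $(x_n,v_n)$ converges weakly a.s.\ to a saddle point.
\item Suppose that the spaces are finite-dimensional, that $f$ and $g^*$ are polyhedral with bounded domains, and that $\Phi$ is quadratic. If $\alpha_n=\min\{1,a/(n+1)\}$ with $a$ large enough, then the primal-dual gap of the last iterate satisfies
\[
\E\Big[\sup_{x\in\dom f,\ v\in\dom g^*}\big(G(x_n,v)-G(x,v_n)\big)\Big]=O(1/\sqrt n).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The saddle points are the zeros of $A+B$, so the first claim follows from Theorem \ref{t:as}. In the second case, Lemma \ref{l:EB}\ref{l:EBi} and the boundedness of $\dom A$ give \eqref{e:EB} with $\delta=+\infty$. Hence $\E\|q_n\|^2=O(1/n)$ by Theorem \ref{t:rate}. Since $G$ is convex-concave and $q_n\in T(x_n,v_n)$, we have $G(x_n,v)-G(x,v_n)\le\scal{q_n}{(x_n,v_n)-(x,v)}\le C\|q_n\|$ on the domains.
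\end{proof}

\end{document}
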